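# THE RADIUS OF UNIQUENESS OF CONSTRAINED *M*-ESTIMATES OF MULTIVARIATE LOCATION AND SCATTER

Claude

*Autonomous unpublished manuscript*

Constrained *M*-estimates attain breakdown point $1/2$ in every dimension $p$ by selecting the global minimum of a nonconvex criterion. We ask how much contamination can be tolerated before this minimum ceases to be unique. We consider $p\ge2$, smooth bounded $\rho$-functions which increase strictly up to their supremum, and central distributions which give no mass to hyperplanes. The resulting radius of uniqueness is at most $1/p$, and at most $1/(p+1)$ if the reciprocal of the weight function is convex. The largest radius which can be approached at every central distribution, by a suitable choice of $\rho$, is exactly $1/(p+2)$. We also find the limit of $p$ times the radius when $\rho$ is proportional to $p$ and satisfies mild regularity and nondegeneracy conditions. This limit is the same at the normal distribution and at a class of distributions with no symmetry. For biweighted estimates it is at most $0.439$.

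*Key words and phrases.* Breakdown, contamination neighborhood, *M*-estimates, *S*-estimates, uniqueness.

## 1. Introduction and summary

Monotone *M*-estimates of multivariate location and scatter have breakdown points of at most $1/(p+1)$; see Maronna (1976). Kent and Tyler (1996), hereafter KT, asked whether this bound can be escaped by choosing well among the roots of redescending estimating equations. This led them to the constrained *M*-estimates, or *CM*-estimates.

Let $\theta=(\mu,V)$, with $\mu\in\mathbb R^p$ and $V$ positive definite, and put $s(x)=(x-\mu)'V^{-1}(x-\mu)$. For a bounded nondecreasing function $\rho$ with supremum $\rho_\infty$, and a distribution $P$, write
$$N(\theta)=E_P\,\rho\{s(\mathbf X)\},\qquad J(\theta)=\tfrac12\log\det V .$$
A *solution at $P$* is any $\theta$ which minimizes
$$L(\theta)=N(\theta)+J(\theta)\quad\text{subject to}\quad N(\theta)\le\rho_\infty/2. \tag{1.1}$$
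The factor $1/2$ gives the highest breakdown point and is used throughout. We always take $p\ge2$.

KT showed that multiplying $\rho$ by a tuning constant changes the efficiency and the gross error sensitivity but not the breakdown point. Breakdown, however, concerns only whether the solutions stay bounded. They may stay bounded while the global minimum passes abruptly from one root to another. To measure when this can first happen, let $\mathcal G_\delta(F)$ be the set of distributions $(1-\delta)F+\delta G$ with $G$ arbitrary. Define the *radius of uniqueness*
$$\delta^*(\rho,F)=\sup\{\delta<\tfrac12:\ \text{there is exactly one solution at each }P\in\mathcal G_\delta(F)\},$$
with $\delta^*=0$ if the solution at $F$ is not unique.

Section 2 discusses earlier work. Section 3 introduces the class $\mathcal R$ of smooth $\rho$-functions and the class $\mathcal F_p$ of central distributions for which the results hold. Section 4 shows that $\delta^*\le1/p$, and that $\delta^*\le1/(p+1)$ for the usual weight functions. These bounds apply to every bounded continuous rule for choosing a root. The main result, in Section 5, is
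$$\inf_{F\in\mathcal F_p}\ \sup_{\rho\in\mathcal R}\ \delta^*(\rho,F)=\frac1{p+2}. \tag{1.2}$$
Section 6 gives the limit of $p\delta^*$ under further conditions, and Section 7 evaluates it for the biweighted estimates of KT. All proofs appear in the Appendix.

## 2. Motivation

*Relationship to monotone M-estimates.* Let $u=2\rho'$, $\psi(s)=su(s)$ and $K=\sup\psi$. For nondecreasing $\psi$, Maronna (1976) bounded the breakdown point by $\min(1/K,1-p/K)$. Tyler (1986) showed that this is the exact value for scatter about a known center. Stahel (1981) obtained the bound $1/p$ for more general equations, in the sense that at least one root breaks down. For the $t_\nu$ functional with $\nu\ge1$, the breakdown point at smooth distributions is $1/(p+\nu)$; see Dümbgen and Tyler (2005).

The bounds $1/K$ and $1/p$ arise because a point mass cannot sit where $\psi$ is largest without violating the estimating equations. The masking produced by such concentrated contamination is studied by Rocke and Woodruff (1996). Our starting point is that a redescending $\psi$ only moves the forbidden position to a finite distance. A point mass travelling from the center to infinity must get past that position, and so a bounded estimate has to jump.

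*Relationship to work on uniqueness.* Davies (1987) and KT treat unimodal elliptical distributions, and KT leave the general problem open. Kent and Tyler (2001) give conditions for a single local minimum. Tatsuoka and Tyler (2000) extend uniqueness to broader classes of symmetric distributions, and give symmetric examples in which the minimum volume ellipsoid is not unique. These results do not cover a whole contamination neighborhood.

Davies (1998) obtains locally uniform results for location and scale, on neighborhoods of unspecified size. The closest work known to us is that of Salibian-Barrera and Zamar (2004). They give a sufficient condition for the univariate *S*-location functional to be unique on $\mathcal G_\delta(F)$. For the biweight with breakdown point $1/2$ at the normal distribution, they verify it numerically up to $\delta=0.11$. The results below are multivariate and give matching upper and lower bounds.

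## 3. Existence and the estimating equations

Let $\mathcal F_p$ be the class of distributions on $\mathbb R^p$ which give no mass to any hyperplane. Let $\mathcal R$ be the class of functions satisfying the following condition.

**CONDITION 3.1.** *The function $\rho$ is nondecreasing and twice continuously differentiable on $[0,\infty)$, with $0=\rho(0)<\rho_\infty<\infty$. It is strictly increasing on $\{s:\rho(s)<\rho_\infty\}$, and $u$ and $\psi$ are bounded.*

The next lemma is a variant of Theorems 3.1 and 6.1 of KT. In it we allow $G$ to be a distribution on the one-point compactification of $\mathbb R^p$, with $\rho\{s(\infty)\}=\rho_\infty$.

**LEMMA 3.1.** *Let $\rho\in\mathcal R$, $F\in\mathcal F_p$ and $\delta<1/2$. Solutions at $(1-\delta)F+\delta G$ exist, and they lie in a compact set which does not depend on $G$. If $G_n\to G$ weakly, then every limit of solutions for $G_n$ is a solution for $G$.*

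Thus the functional is weakly continuous on $\mathcal G_\delta(F)$ whenever $\delta<\delta^*$.

Put $\mathbf Z=V^{-1/2}(\mathbf X-\mu)$ and $S=|\mathbf Z|^2$. A solution minimizes $N$ among parameters with the same determinant, and hence
$$E[u(S)\mathbf Z]=0,\qquad E[u(S)\mathbf Z\mathbf Z']=p^{-1}E[\psi(S)]\,I. \tag{3.1}$$
Multiplying $V$ by a factor greater than 1 preserves the constraint, and so
$$E[\psi(S)]\le p,\quad\text{with equality if the constraint is slack.} \tag{3.2}$$
If $K<p$, the constraint is always active. The solutions are then those of the *S*-functional, which minimizes $\det V$ under the same constraint. Our results therefore include *S*-functionals.

## 4. Upper bounds for the radius

The following condition holds for the biweight, for every other log-concave weight function, and for the weight functions of Section 5.

**CONDITION 4.1.** *The function $1/u:[0,\infty)\to(0,\infty]$ is convex.*

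Let $\Delta_x$ be the point mass at $x$, and put $P_x=(1-\delta)F+\delta\Delta_x$.

**THEOREM 4.1.** *Let $\rho\in\mathcal R$ and $0<\delta<1$, and let $F$ be any distribution on $\mathbb R^p$. Suppose that $x\mapsto\theta(x)$ is a continuous map from $\mathbb R^p$ into a compact set of parameters, and that $\theta(x)$ satisfies (3.1) at $P_x$.*

(a) *We have $\delta K\le p^{-1}\sup_xE_{P_x}\psi(S)$. In particular, $\delta\le1/p$.*

(b) *If Condition 4.1 holds and $E_{P_x}\psi(S)>0$ for all $x$, then $\delta\le1/(p+1)$.*

The theorem places no condition on how the scale of $V$ is determined, so it also applies to *MM*-estimates. Since $F$ may be an empirical distribution, it applies to finite samples as well.

**THEOREM 4.2.** *Let $\rho\in\mathcal R$ and $F\in\mathcal F_p$.*

(a) *We have $\delta^*\le\min(1/p,\,1/K)$.*

(b) *Under Condition 4.1, $\delta^*\le1/(p+1)$.*

(c) *If $u$ is nonincreasing and $M=\sup_s\{-s^2u'(s)\}$, then $\delta^*\le\min(p,K)/\{(p-1)M\}$.*

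Maronna's bound $1/K$ therefore survives the introduction of the constraint, as a bound on the radius of uniqueness.

## 5. The best attainable radius

For $k>0$ and $0<\eta<1$, define
$$\rho_{k,\eta}(s)=\frac k{2\eta}\log\frac{1+\eta}{\eta+(1+s)^{-\eta}} .$$
The reciprocal of its weight function is $\{(1+s)+\eta(1+s)^{1+\eta}\}/k$, so Conditions 3.1 and 4.1 hold. As $\eta\to0$, the weight function tends to $k/(1+s)$. Apart from a rescaling of $V$, this is the weight function of the $t$ distribution on $k-p$ degrees of freedom.

**THEOREM 5.1.** *For every $F\in\mathcal F_p$ and every $k\ge p+2$,*
$$\lim_{\eta\to0}\delta^*(\rho_{k,\eta},F)=1/k .$$

The limit is the breakdown point of the corresponding $t$ functional. At the level of contamination where that functional breaks down, its constrained version stays bounded but loses uniqueness.

One might expect the Cauchy case $k=p+1$ to attain the bound in Theorem 4.2(b) at every $F$. In fact no $\rho$-function does so.

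**THEOREM 5.2.** *For every $\delta>1/(p+2)$ there exists $F\in\mathcal F_p$ such that $\delta^*(\rho,F)\le\delta$ for all $\rho\in\mathcal R$. Consequently (1.2) holds.*

Informally, distant contamination receives no weight and so reduces $K$ to $(1-\delta)K$. If the good data cluster at the vertices of a simplex and $(1-\delta)K<p+1$, the criterion favors collapsing onto a vertex, and no vertex is preferred. Together with $\delta K\le1$, this suggests $\delta\le1/(p+2)$. Most of the proof consists of showing that an active constraint cannot prevent the loss of uniqueness.

The same distributions separate *CM*-functionals from *S*-functionals.

**THEOREM 5.3.** *There exists $F\in\mathcal F_p$ such that, for every $\rho\in\mathcal R$ satisfying Condition 4.1, the S-functional is not unique at $F$.*

Within this class of $\rho$-functions, then, the value $1/(p+2)$ in (1.2) becomes 0 if the inequality in (1.1) is replaced by an equality.

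The distributions in Theorems 5.2 and 5.3 are supported on a sphere. For a given $F$, such as the normal, our results place $\sup_\rho\delta^*$ between $1/(p+2)$ and $1/p$, or between $1/(p+2)$ and $1/(p+1)$ under Condition 4.1. We do not determine its exact value.

## 6. Behavior in high dimensions

We now fix the form of the $\rho$-function and let $p\to\infty$. The central distributions $F_p$ are assumed to satisfy the following condition, possibly after an affine transformation.

**CONDITION 6.1.** *Under $F_p$, $\mathbf X$ has mean $0$ and covariance matrix $I$. For a constant $C_0$ not depending on $p$, we have $\operatorname{var}(\mathbf X'A\mathbf X)\le C_0\operatorname{tr}A^2$ for all symmetric $A$, and $e'\mathbf X$ has a density bounded by $C_0$ for all unit vectors $e$.*

This holds for the normal distribution. It also holds for independent standardized components with uniformly bounded densities and fourth moments, which may be skewed or multimodal. Here we use the fact that if independent variables have densities bounded by $D$, then each linear combination with a unit coefficient vector has a density bounded by $\sqrt2D$; see Rudelson and Vershynin (2015).

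Let $\rho_p=p\,r$ for a fixed $r\in\mathcal R$. Define $t_L$ by $r(t_L)=r(\infty)/2$, and put $j(t)=r(t)-\frac12\log t$.

**CONDITION 6.2.** *The function $(1+s^2)r''(s)$ is bounded. The function $j$ has a unique minimizer $t_0$ on $(0,t_L]$, with $r'(t_0)>0$ and with either $j'(t_0)<0$ or $j''(t_0)>0$.*

**THEOREM 6.1.** *Under Conditions 6.1 and 6.2,*
$$\lim_{p\to\infty}p\,\delta^*(\rho_p,F_p)=a^*:=\frac{t_0\,r'(t_0)}{\sup_s\{-s^2r''(s)\}} .$$

The proof shows that point masses are asymptotically least favorable. If $a>a^*$ and $p$ is large, no solution can be chosen continuously as a point mass of size $a/p$ moves through $\mathbb R^p$.

## 7. The biweighted *CM*-estimates

Let $\rho(s)=c\{1-(1-s)_+^3\}$. Then $K=8c/9$ and $M=16c/9$, so Theorem 4.2(c) gives, for every $F\in\mathcal F_p$,
$$\delta^*\le\min\left\{\frac1{2(p-1)},\ \frac{9p}{16c(p-1)}\right\}.$$
For the choice $c=15.464$ which KT consider when $p=10$, this gives $\delta^*<0.041$.

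Now let $c=bp$ with $b>0$ fixed. Here $t_L=1-2^{-1/3}<1/3$, and $tr'(t)=3bt(1-t)^2$ has a positive derivative on $(0,t_L]$. Hence Condition 6.2 holds for every $b$, and under Condition 6.1
$$p\,\delta^*\to\tfrac{27}8t_0(1-t_0)^2=\min\{0.4386\ldots,\ 9/(16b)\}.$$
In Section 9 of KT, the limiting gross error sensitivity index for shape is $G_2^\infty=(4/27)\,t_0^{-1}(1-t_0)^{-2}$. Thus
$$p\,\delta^*\to\frac1{2G_2^\infty}.$$
In high dimensions, any tuning of the biweight which raises this index lowers the radius of uniqueness in the same proportion, although the breakdown point remains $1/2$.

## APPENDIX

Below, $c$ and $C$ denote positive constants which may change from line to line. A parameter is *feasible* if it satisfies the constraint in (1.1).

### Proof of Lemma 3.1

Choose $s_1$ with $(1-\delta)\rho(s_1)>\rho_\infty/2$. By Markov's inequality, every feasible $\theta$ satisfies
$$F\{s(\mathbf X)<s_1\}\ge1-\frac{\rho_\infty}{2(1-\delta)\rho(s_1)}>0. \tag{A.1}$$
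By compactness, $F$ gives uniformly small mass to thin slabs. Hence the smallest eigenvalue of $V$ is bounded below.

For large $\lambda$, $(0,\lambda I)$ is feasible for every $G$. Any feasible $\theta$ with $L(\theta)\le L(0,\lambda I)$ has bounded determinant, hence bounded $V$, and hence bounded $\mu$ by (A.1). Since $N$ is jointly continuous in $(\theta,G)$, the first assertion follows.

If $(\mu,V)$ is feasible for $G$ and $\lambda>1$, then (A.1) and Condition 3.1 show that $(\mu,\lambda V)$ is strictly feasible. It is therefore feasible for $G_n$ when $n$ is large. Comparing it with the solutions for $G_n$, and letting first $n\to\infty$ and then $\lambda\to1$, proves the second assertion. □

### Proof of Theorem 4.1

Let $s_x$ be the value of $s(x)$ under $\theta(x)$. Brouwer's theorem gives an $x$ with $\mu(x)=x$, that is, with $s_x=0$. Also, $s_x\to\infty$ as $|x|\to\infty$. By continuity,
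$$s_x\ \text{takes every value in }[0,\infty). \tag{A.2}$$
When $s_x>0$, let $e$ be the unit vector in the direction of $V^{-1/2}(x-\mu)$. Evaluating the second equation in (3.1) at $e$ gives $\delta\psi(s_x)\le p^{-1}E\psi(S)$. With (A.2), this proves (a).

For (b), put $\bar s_x=E_F\psi(S)/E_Fu(S)$, computed under $\theta(x)$. The matrix in (3.1) has rank $p\ge2$, and $\Delta_x$ contributes rank at most 1. Thus $F$ is not a point mass, and $\bar s_x$ is well defined, positive and continuous.

It is also bounded. Indeed, $\{u>0\}$ is an interval with left endpoint 0. If this interval is bounded, its right endpoint bounds $\bar s_x$. Otherwise $E_Fu(S)$ is positive and continuous on the compact set of parameters.

Hence there is an $x$ with $s_x=\bar s_x=:s$. For this $x$, write $E=E_{P_x}$, so that $E\psi(S)=sEu(S)$. Define the probability measure $dQ=u(S)\,dP_x/Eu(S)$. Since $E_QS=s$, Jensen's inequality gives
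$$1/u(s)\le E_Q\{1/u(S)\}\le1/Eu(S).$$
Thus $Q\{x\}\ge\delta$. By (3.1), $e'\mathbf Z$ has mean 0 and variance $s/p$ under $Q$. Cantelli's inequality now gives
$$\delta\le Q(e'\mathbf Z\ge\sqrt s)\le\frac{s/p}{s/p+s}=\frac1{p+1}.\qquad\square$$

### Proof of Theorem 4.2

Let $0<\delta<\delta^*$. By Lemma 3.1, the solution at $P_x$ satisfies the hypotheses of Theorem 4.1. By (3.2), $E\psi(S)\le\min(p,K)$, which gives (a). Under Condition 4.1, $u(s)>0$ whenever $0<\rho(s)<\rho_\infty$. Hence $E\psi(S)>0$ by (A.1), which gives (b).

For (c), fix $s>0$ and use (A.2) to find $x$ with $s_x=s$. Put $H=ee'-I/p$, and perturb $V$ so that $S$ becomes $S_\tau=\mathbf Z'e^{\tau H}\mathbf Z$. The determinant is unchanged, so $N$ is minimized at $\tau=0$.

Since $\rho$ is concave, this remains true if $\rho(S_\tau)$ is replaced by its upper bound $\rho(S)+\rho'(S)(S_\tau-S)$ in the part of $N$ due to $F$. By (3.1),
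$$E[\rho'(S)\,\mathbf Z'H^2\mathbf Z]=\frac{E\psi(S)}{2p}\Big(1-\frac1p\Big). \tag{A.3}$$
The second derivative at $\tau=0$ is the sum of (A.3) and $\delta\rho''(s)s^2(1-1/p)^2$. It is nonnegative, so $-\delta s^2u'(s)\le E\psi(S)/(p-1)$. □

### Proof of Theorem 5.1

As $\eta\to0$, $\psi(s)\to ks/(1+s)$ for each $s$. Hence $\limsup\delta^*\le1/k$ by Theorem 4.2(a). Now fix $\delta<1/k$, and note that $k(1-\delta)>p+1$. We prove uniqueness on $\mathcal G_\delta(F)$ for small $\eta$. Constants do not depend on $\eta$ or $G$.

We use the passage to dimension $p+1$ of Kent and Tyler (1991). We also use geodesic convexity, as in Auderset, Mazza and Ruh (2005) and Dümbgen, Pauly and Schweizer (2015).

Write $\rho_{k,\eta}(s)=\frac k2\varphi\{\log(1+s)\}$. Then $\varphi(0)=0$, $\varphi_\infty=\eta^{-1}\log(1+1/\eta)$, and
$$\varphi'(y)=\frac1{1+\eta e^{\eta y}}=1-e^{-\eta\{\varphi_\infty-\varphi(y)\}},\qquad\varphi''\ge-\eta/4. \tag{A.4}$$
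Let $\tilde x=(x',1)'$, and let $e$ be the last coordinate vector of $\mathbb R^{p+1}$. Parameters $\theta$ correspond bijectively to positive definite matrices $B$ of order $p+1$ and determinant 1 through
$$y(x,B):=\log\{1+s(x)\}=a_x(B)+b(B),$$
where $a_x(B)=\log\tilde x'B\tilde x$ and $b(B)=\log e'B^{-1}e$. Under this correspondence,
$$2L=kE\varphi(y)-(p+1)b.$$
Since $\delta<1/2$ and $\varphi(y)/\varphi_\infty\to0$ for each $y$, any fixed compact set of matrices is feasible for small $\eta$.

(i) *The solutions are uniformly bounded.* Let $B$ be a solution, with eigenvalues $e^{\beta_0}\ge\dots\ge e^{\beta_p}$. Put $U_1=\beta_0+b$ and $U_2=-\beta_p-b$. Both are nonnegative. Since $p\beta_0+\beta_p\ge0$, we have $-(p+1)b\ge U_2-pU_1$. Since $0\le\varphi'\le1$, every $x$ satisfies
$$\varphi\{y(x,B)\}-\varphi\{y(x,I)\}\ge-U_2.$$

Choose $\gamma>0$ so that
$$\alpha:=k(1-\delta)(1-\gamma)^2>p,\qquad k(\delta+\gamma)<1,\qquad(1-\delta)(1-\gamma)>1/2.$$
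On a set of $F$-probability $1-\gamma$ we have $|\tilde x|\le C$, and the component of $\tilde x$ along a leading eigenvector of $B$ is at least $c$ in absolute value. These constants are uniform because $F\in\mathcal F_p$. On this set, $y(x,I)\le C$ and $y(x,B)\ge(U_1-C)_+$.

Feasibility then gives $\varphi\{(U_1-C)_+\}\le\vartheta\varphi_\infty$ for a constant $\vartheta<1$. By (A.4), on $[0,(U_1-C)_+]$ we have $\varphi'\ge1-\eta^{1-\vartheta}\ge1-\gamma$ for small $\eta$. Combining these bounds,
$$0\ge2\{L(B)-L(I)\}\ge(\alpha-p)U_1+\{1-k(\delta+\gamma)\}U_2-C.$$
Hence all solutions lie in a fixed compact set $\mathcal K=\{B:\beta_0-\beta_p\le C\}$.

(ii) *Strict convexity.* Any two distinct matrices in $\mathcal K$ are joined by a curve $B_\tau=D'e^{\tau H}D$, where $H$ is symmetric with trace 0 and operator norm 1. Along this curve, $a_x$ and $b$ are logarithms of sums of exponentials. Their first derivatives lie in $[-1,1]$ and their second derivatives lie in $[0,1]$. Similarly $\beta_0$ and $-\beta_p$ are convex, being suprema of such functions, so the curve stays in $\mathcal K$.

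Using dots for derivatives in $\tau$, (A.4) gives
$$2\ddot L\ge-k\eta+k(1-\delta)E_F[\varphi'(y)\ddot a_{\mathbf X}]+\{k(1-\delta)E_F\varphi'(y)-(p+1)\}\ddot b .$$
As $\eta\to0$, $E_F\varphi'(y)\to1$ uniformly on $\mathcal K$, so the last term is eventually nonnegative. Also, $\ddot a_x=0$ only if $D\tilde x$ lies in an eigenspace of $H$, which is an $F$-null event. By compactness, $E_F\ddot a_{\mathbf X}\ge c$. Thus $\ddot L>0$ for small $\eta$. Since all of $\mathcal K$ is feasible, the solution is unique. □

### Proof of Theorem 5.2

Let $v_0,\dots,v_p$ be unit vectors forming a regular simplex centered at 0. For small $\sigma>0$, let $F_i$ be the distribution on the unit sphere which is invariant under orthogonal maps fixing $v_i$, and under which $\log|\mathbf X-v_i|$ is uniform on $[2\log\sigma,\log\sigma]$. Let $F$ be the average of $F_0,\dots,F_p$. Then $F\in\mathcal F_p$. The only parameters invariant under the symmetries of the simplex are those of the form $(0,\lambda I)$.

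We represent $\theta$ by an affine map $T$ with $s(x)=|Tx|^2$. Determinants and norms of $T$ refer to its linear part, so that $J=-\log|\det T|$. Suppose that $\mu$ has barycentric coordinates $w_i$ with respect to the simplex, and define an affine map $T^*$ by $T^*v_i=t_i\,Tv_i$. Splitting the simplex into signed cones with apex $\mu$ shows that
$$\det T^*=\det T\cdot\Big(\prod_it_i\Big)\sum_i\frac{w_i}{t_i}. \tag{A.5}$$

We also need a map which magnifies distances from a facet. Let $\{x:n'x=\beta\}$, with $|n|=1$, be the hyperplane through $v_0,\dots,v_{p-1}$. Put
$$\Phi x=\tfrac12\{x-(n'x)n+\sigma^{-1}(n'x-\beta)n\}.$$
Then $\det\Phi=2^{-p}/\sigma$, and $|\Phi x|\le1$ on the supports of $F_0,\dots,F_{p-1}$.

We may assume that $\delta<1/(p+1)$. Fix $\delta_1\in(1/(p+2),\delta)$, and note that
$$(1-\delta_1)/(p+1)<\delta_1. \tag{A.6}$$
Suppose that some $\rho\in\mathcal R$ gives a unique solution throughout $\mathcal G_\delta(F)$. We derive a contradiction for small $\sigma$. All constants, including the threshold for $\sigma$, depend only on $p$, $\delta$ and $\delta_1$.

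Put $R(y)=\rho(e^y)$. By Theorem 4.2(a), $0\le R'\le K/2\le1/(2\delta)$.

(i) *Symmetric solutions.* Call $y$ a *$t$-level* if $e^{y/2}I$ is a solution at $(1-t)F+t\Delta_\infty$. For this parameter,
$$N=(1-t)R(y)+t\rho_\infty,\qquad J=-py/2.$$
The constraint reads $R(y)\le q(t)\rho_\infty$, where $q(t)=(\frac12-t)/(1-t)$. Put $c_1=q(\delta_1)-q(\delta)>0$.

Let $G_m$ be uniform on the sphere of radius $m$. For $0\le t\le\delta$, the solution at $(1-t)F+tG_m$ is unique and hence symmetric, say $e^{y_m(t)/2}I$. The functions $y_m$ are continuous and uniformly bounded. Along a subsequence, their values at $0,\delta_1,\delta$ converge to limits $y_0,y_1,y_2$.

By Lemma 3.1, these limits are respectively a $0$-level, a $\delta_1$-level and a $\delta$-level. By the intermediate value theorem and Lemma 3.1, every point between $y_0$ and $y_1$ is a $t$-level for some $t\le\delta_1$. Likewise, every point of the interval $\mathcal I$ spanned by $y_0,y_1,y_2$ is a $t$-level for some $t\le\delta$.

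Define $T_\tau$ by $T_\tau v_i=k_\tau t_iv_i$, where
$$(t_0,\dots,t_p)=(e^\tau,e^{-\tau},1,\dots,1),\qquad k_\tau^p=\frac{p+1}{p-1+2\cosh\tau}.$$
By (A.5), $\det T_\tau=1$. Put $\ell_\tau=\log|T_\tau\mathbf X|^2$. At any level $y$, $E_FR(y+\ell_\tau)$ is minimized at $\tau=0$. Since $\ell_0=0$,
$$R''(y)E_F\dot\ell_0^2+R'(y)E_F\ddot\ell_0\ge0.$$
As $\sigma\to0$, the two expectations tend to $8/(p+1)$ and $-4/\{p(p+1)\}$. Thus, with $c_0=1/(3p)$,
$$R''(y)\ge c_0R'(y)\quad\text{at every level }y. \tag{A.7}$$
Integration gives
$$R'(y)\ge c_0\{R(y)-R(y_2)\}\quad\text{for }y\in\mathcal I,\ y\ge y_2. \tag{A.8}$$

(ii) *We have $\rho_\infty\le C$.* At $(1-\delta_1)F+\delta_1\Delta_\infty$, compare $e^{y_1/2}I$ with the map $x\mapsto e^{(y_1+z)/2}(x-v_0)$, where $z>0$. If $\sigma^2\le e^{-z}$, distances do not increase on the support of $F_0$. On the other supports, $\log s$ increases by at most $z+\log4$. Hence $N$ increases by at most
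$$C_1=\frac{1-\delta_1}{(p+1)\delta}\cdot\frac p2\,(z+\log4),$$
while $J$ decreases by $pz/2$. By (A.6), we can fix $z$ so that $C_1<pz/2$.

The new parameter must then be infeasible, so $R(y_1)>q(\delta_1)\rho_\infty-2C_1$. Since $R(y_2)\le q(\delta)\rho_\infty$,
$$c_1\rho_\infty-2C_1\le R(y_1)-R(y_2)\le1/(2\delta c_0).$$
The last inequality follows from (A.8) if $y_1\ge y_2$, and is trivial otherwise.

(iii) *We have*
$$|y_0-y_1|\le C,\qquad R(y_0+1)-R(y_0-1)\ge c_2\rho_\infty, \tag{A.9}$$
*for a constant $c_2>0$.* Let $y$ be a $t$-level between $y_0$ and $y_1$, with $t\le\delta_1$. If the constraint is slack, then $(1-t)R'(y)=p/2$, so $R'(y)\ge c\rho_\infty$ by (ii). If it is active, then $R(y)-R(y_2)\ge c_1\rho_\infty$, so $R'(y)\ge c\rho_\infty$ by (A.8). Since $R\le\rho_\infty$, the first assertion follows.

If $e^{(y_0+1)/2}I$ is feasible at $F$, optimality gives $R(y_0+1)-R(y_0)\ge p/2\ge c\rho_\infty$. Otherwise $R(y_0+1)>\rho_\infty/2\ge R(y_2)+c_1\rho_\infty$. This suffices if $y_2\ge y_0-1$. If $y_2<y_0-1$, we combine it with
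$$R(y_0-1)-R(y_2)\le e^{-c_0}\{R(y_0+1)-R(y_2)\},$$
which follows from (A.8).

(iv) *Contaminating one vertex.* For $0\le t\le\delta_1$, let $\hat T_t$ be the unique solution at $Q_t=(1-t)F+tF_0$. The function $h(t)=\max_i\log|\hat T_tv_i|^2$ is continuous, and $h(0)=y_0$.

By (A.6), $F_p$ has weight less than $\delta_1$ in $Q_{\delta_1}$. At this distribution, $e^{y_1/2}\Phi$ therefore has
$$N\le(1-\delta_1)R(y_1)+\delta_1\rho_\infty\le\rho_\infty/2,$$
and so it is feasible. Comparing it with $\hat T_{\delta_1}$, and using (ii) and (A.9), gives
$$\log|\det\hat T_{\delta_1}|\ge py_0/2+\log(1/\sigma)-C.$$
Hence $h(\delta_1)\ge y_0+(2/p)\log(1/\sigma)-C$.

Choose more than $2/c_2$ disjoint intervals of the form $[d-1,(p+1)(d+2)]$, with $2\le d\le C$. For at least one of them,
$$R\{y_0+(p+1)(d+2)\}-R(y_0+d-1)\le c_2\rho_\infty/2. \tag{A.10}$$
For small $\sigma$ there is a $t$ with $h(t)=y:=y_0+d$. Write $\hat T_t=e^{y/2}T$. Then $\max_i|Tv_i|=1$, and so $\|T\|\le C$. Since $e^{y_0/2}I$ is feasible at $Q_t$ and $\rho_\infty\le C$, we also have $|\det T|\ge c$. Thus $\|T^{-1}\|\le C$.

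By uniqueness, the solution is invariant under permutations of $v_1,\dots,v_p$. Hence $|Tv_1|=\dots=|Tv_p|$ and $w_1=\dots=w_p$. The center $\mu$ lies in the convex hull of the support, since otherwise projecting it onto the hull in the metric of $V^{-1}$ would reduce $N$. Thus $w_0\ge-C\sigma$ and $w_1\le2/3$.

Moreover, $|Tv_0|\le|Tv_1|+C\sigma$. Otherwise every distance on the support of $F_0$ would exceed every distance on the support of $F_1$. Composing $\hat T_t$ with the reflection which exchanges $v_0$ and $v_1$ would then not increase $N$, and would give a second solution. It follows that $\log s\ge y-1$ on the supports of $F_1,\dots,F_p$.

(v) *A better parameter.* Put $\tau=e^{-(d+2)/2}<1/4$. Define $T^*v_1=\tau^{-p}Tv_1$ and $T^*v_i=\tau Tv_i$ for $i\ne1$. By (A.5),
$$\det T^*/\det T=(1-w_1)/\tau+w_1\tau^p>1.$$
Thus replacing $\hat T_t$ by $e^{y/2}T^*$ reduces $J$. Note also that $\|T^*\|\le C$. We consider the effect on each component of $Q_t$.

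On the supports of $F_2,\dots,F_p$, $\log s$ falls from at least $y_0+1$ to at most $y_0-1$. By (A.9), $\rho(s)$ falls by at least $c_2\rho_\infty$.

On the support of $F_1$, $\log s$ moves from at least $y_0+d-1$ to at most $y_0+(p+1)(d+2)$. By (A.10), $\rho(s)$ rises by at most $c_2\rho_\infty/2$.

For $F_0$, put $a=|Tv_0|$ and $\xi=|x-v_0|$. Let $\Lambda\ge1$ be a constant bounding the norms of $T$, $T^{-1}$ and $T^*$. There are three cases.

- If $\xi\le a/(4\Lambda)$, then $|T^*x|\le a/2\le|Tx|$, so $\rho(s)$ does not rise.
- If $\xi\ge2\Lambda a$, then $|Tx|\ge\xi/(2\Lambda)$ and $|T^*x|\le2\Lambda\xi$. The rise is at most $R(y+2\log\xi+C)-R(y+2\log\xi-C)$. Since $\log\xi$ is uniform on an interval of length $\log(1/\sigma)$, this bound has mean at most $C\rho_\infty/\log(1/\sigma)$.
- The remaining values of $\xi$ have probability at most $C/\log(1/\sigma)$.

The components $F_1$ and $F_2$ have the same weight in $Q_t$, and this weight is bounded below. Therefore $N$ falls by at least $\{c-C/\log(1/\sigma)\}\rho_\infty$, which is positive for small $\sigma$. Both $N$ and $J$ have been reduced, a contradiction.

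Finally, (1.2) follows by combining this result with Theorem 5.1 for $k=p+2$. □

### Proof of Theorem 5.3

Take $F$ as in the preceding proof, with $\sigma$ small in terms of $p$. Multiplying $\rho$ by a constant does not change the *S*-functional, so we may assume that $K<p$. If the solution is unique, it equals $s_0^{1/2}I$, where $\rho(s_0)=\rho_\infty/2$. In particular $u(s_0)>0$, and $\log s_0$ is a $0$-level.

Put $g=1/u$. Then (A.7) says that $g(s_0)-s_0g'(s_0)\ge c_0g(s_0)$. Let $0<s_1\le s_2\le s_0$. If $g'(s_2)\le0$, convexity gives $g(s_1)\ge g(s_2)$. Otherwise $g$ is increasing on $[s_2,s_0]$, and its tangent at $s_0$ gives $g(s_1)\ge c_0g(s_0)\ge c_0g(s_2)$.

In both cases $u(s_1)\le u(s_2)/c_0$. Integration gives $\rho(\tau s_0)\le(\tau/c_0)\rho(s_0)$ for $0<\tau\le1$. With $\tau=c_0/3$, the parameter $(\tau s_0)^{1/2}\Phi$ has
$$N\le\rho_\infty/(p+1)+\rho_\infty/6\le\rho_\infty/2.$$
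For small $\sigma$ it also has a smaller value of $\det V$ than the solution, a contradiction. □

### Proof of Theorem 6.1

Rescaling the argument of $\rho$ only rescales $V$, and it leaves $a^*$ unchanged. We may therefore assume that $t_0=1$ and $\rho(s)=p\,r(s/p)$.

Fix $a>0$ and let $P\in\mathcal G_{a/p}(F)$, where $F=F_p$. Constants and $o(\cdot)$ terms are uniform in $P$. Write $W=V^{-1}$, and let $\|\cdot\|$ and $\|\cdot\|_2$ denote the operator and Frobenius norms.

(i) *Location of the solutions.* Replacing $P$ by $F$ changes $N$ by at most $ar(\infty)$. For nonnegative definite $A$, put $S_A=(\mathbf X-\mu)'A(\mathbf X-\mu)$. Condition 6.1 and Taylor's theorem give, under $F$,
$$\operatorname{var}S_A\le C(\operatorname{tr}A^2+|A\mu|^2),\qquad|E\rho(S_A)-\rho(ES_A)|\le C\operatorname{var}(S_A)/p. \tag{A.11}$$
Since $r'(1)>0$, the parameter with $\mu=0$ and $W=(1-C/p)I$ is feasible for a large enough $C$. Hence every solution satisfies
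$$L\le pj(1)+C. \tag{A.12}$$

Consider a solution. As in (A.1), $F\{S\le Cp\}\ge c$. The density bound then gives $\|W\|\le Cp$. Let $A$ be obtained from $W$ by replacing each eigenvalue $w_i$ with $\tilde w_i=\min(w_i,\sqrt p)$, so that $S_A\le S$. Put
$$t=E_FS_A/p=(\operatorname{tr}A+\mu'A\mu)/p.$$
By (A.11), $\operatorname{var}S_A\le Cp^{3/2}t$. Chebyshev's inequality and $F\{S_A\le Cp\}\ge c$ now give $t\le C$ for large $p$.

With $g(w)=w-1-\log w$, define
$$\mathcal E=\sum_ig(\tilde w_i/t)+\mu'A\mu/t=p\log t-\log\det A .$$
Put $\omega=1+\operatorname{var}(S_A)/p$. Then $\omega\le C\sqrt p$. Since $w\le2g(w)$ for $w\ge6$, (A.11) also gives
$$\omega\le C(1+\mathcal E/\sqrt p). \tag{A.13}$$

By (A.11), $N\ge pr(t)-C\omega$. Feasibility therefore gives $r(t)\le r(t_L)+C\omega/p$, and so $t\le t_L+o(1)$. If $t_L>1$, it follows that $j(t)\ge j(1)$ for large $p$. If $t_L=1$, then $(t-1)_+\le C\omega/p$. In either case,
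$$pj(t)\ge pj(1)-C\omega. \tag{A.14}$$

Each truncated eigenvalue contributes at least $c\sqrt p$ to $\mathcal E$, and at most $\log(Cp)$ to $\log\det W-\log\det A$. Hence, for large $p$,
$$L\ge pj(t)+\mathcal E/4-C\omega.$$
Together with (A.12)–(A.14), this gives $\mathcal E\le C$ and $j(t)\le j(1)+C/p$. Therefore $t\to1$, no eigenvalue is truncated, and $\|W-tI\|_2\le C$.

Thus every solution has $J=o(p)$ and lies in a set
$$\mathcal C_p=\{\theta:\|W\|\le C,\ \|W-I\|_2\le\epsilon_p\sqrt p,\ \mu'W\mu\le C\},\qquad\epsilon_p\to0.$$
This set is convex in the coordinates $(W,W\mu)$. Uniformly on $\mathcal C_p$, $S/p\to1$ in probability, and so
$$E_Pr'(S/p)\to r'(1),\qquad E_P\psi(S)/p\to2r'(1). \tag{A.15}$$

For symmetric $H$ and $h\in\mathbb R^p$, put $D=\mathbf Z'H\mathbf Z-2h'\mathbf Z$ and $\nu^2=\|H\|_2^2+|h|^2$. On $\mathcal C_p$, the vector $\zeta=E_F\mathbf Z$ is bounded and $\operatorname{var}_FD\le C\nu^2$. Also,
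$$E_FD-\operatorname{tr}H=\operatorname{tr}\{H(W-I)\}+\zeta'H\zeta-2h'\zeta=o(\sqrt p)\,\nu.$$
Since $(\operatorname{tr}H)^2\le p\nu^2$ and $r''$ is bounded and continuous,
$$p^{-1}E_F[r''(S/p)D^2]=r''(1)(\operatorname{tr}H)^2/p+o(1)\nu^2. \tag{A.16}$$

(ii) *Uniqueness for $a<a^*$.* Suppose that $\theta_1\ne\theta_2$ are solutions. Let $\kappa=p/E_P\psi(S)$, evaluated at $\theta_1$. By (3.1), $\theta_1$ is a critical point of
$$\Psi=\kappa N+J+\Lambda\{J-J(\theta_1)\}^2/p.$$
Here we take $\Lambda=0$ if $j'(1)=0$, and we take $\Lambda$ to be a large constant if $j'(1)<0$.

By (3.2), either $\kappa=1$, or $\kappa>1$ and the constraint is active at $\theta_1$. Hence $(\kappa-1)\{N(\theta_2)-N(\theta_1)\}\le0$. If $j'(1)<0$, then (A.15) and (3.2) show that the constraint is active at both solutions, so $J(\theta_2)=J(\theta_1)$. In all cases, $\Psi(\theta_2)\le\Psi(\theta_1)$.

Join the two solutions by a segment in the coordinates $(W,W\mu)$. At any point of the segment, put $H=W^{-1/2}\dot WW^{-1/2}$ and $h=W^{1/2}\dot\mu$, so that $\nu>0$. Direct differentiation gives
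$$\dot S=D,\qquad\ddot S=2|h|^2,\qquad\dot J=-\tfrac12\operatorname{tr}H,\qquad\ddot J=\tfrac12\|H\|_2^2,$$
and therefore
$$\ddot N=p^{-1}E_P[r''(S/p)D^2]+2|h|^2E_Pr'(S/p).$$
On the segment $J=o(p)$, since $J$ is convex and $J\ge-\frac p2\log(\operatorname{tr}W/p)$.

Write $H=H_0+(\operatorname{tr}H/p)I$. Then
$$|D|\le S\|H\|+2|h|\sqrt S,\qquad\|H\|\le\|H_0\|_2+\nu/\sqrt p.$$
Since $(1+s^2)r''(s)$ is bounded, the contaminating distribution contributes at least
$$-a\sup_s\{-s^2r''(s)\}\,\|H_0\|_2^2-o(1)\nu^2$$
to the first term of $\ddot N$. Using (A.15), (A.16) and $\kappa\to1/\{2r'(1)\}$, we obtain
$$\ddot\Psi\ge\frac12\Big(1-\frac a{a^*}\Big)\|H_0\|_2^2+\frac12\Big(1+\frac{r''(1)}{r'(1)}+\Lambda\Big)\frac{(\operatorname{tr}H)^2}p+|h|^2-o(1)\nu^2 .$$
If $j'(1)=0$, the middle coefficient equals $j''(1)>0$. Otherwise it is positive by the choice of $\Lambda$. Since $\nu^2=\|H_0\|_2^2+(\operatorname{tr}H)^2/p+|h|^2$, we have $\ddot\Psi>0$ for large $p$. Hence $\Psi(\theta_2)>\Psi(\theta_1)$, a contradiction.

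(iii) *Nonuniqueness for $a>a^*$.* Choose $t_1$ with $at_1^2r''(t_1)+r'(1)<0$, and let $\delta=a/p$. Suppose that a solution at $P_x$ can be chosen continuously in $x$. By Lemma 3.1, this is so if the solution is unique throughout $\mathcal G_\delta(F)$.

By (A.2), there is an $x$ with $s_x=pt_1$. Apply the perturbation $S_\tau=\mathbf Z'e^{\tau H}\mathbf Z$, with $H=ee'-I/p$, as in the proof of Theorem 4.2. By (A.3), (A.15) and (A.16), the second derivative of $N$ at $\tau=0$ is
$$p^{-1}E_{P_x}[r''(S/p)(\mathbf Z'H\mathbf Z)^2]+\frac{E\psi(S)}{2p}\Big(1-\frac1p\Big)=at_1^2r''(t_1)+r'(1)+o(1).$$
This is negative for large $p$. The perturbation preserves the determinant, so this contradicts optimality. □
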